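# Exact Koopman Modeling of Angular Velocity Dynamics with Small Compensation: Optimal Dimension Order for Triaxial Bodies and a Quadrotor Case Study

Claude

*Autonomous unpublished manuscript*

## Abstract

Analytical Koopman models of the rigid body either cancel the gyroscopic torque by feedback or keep it at the price of an infinite chain of observables. This work determines what lies between these two choices. On a fixed ball of angular momenta, it considers models $\dot x=Ax+B(x)u$ in which the angular velocity is a linear function of the lifted state, and which are exact once a compensating torque of size at most $\delta$ is applied. For every body with three distinct principal moments, the least dimension of such a model has order $\delta^{-1}\log(1/\delta)$ as $\delta\to0$, with constants depending on the inertia. Equivalently, the least compensation for $n$ states has order $(\log n)/n$. The lower bound holds for arbitrary continuous observables and also for time varying or dynamic compensation. The matching construction uses a weak linear damping and a much smaller static correction. Sixteen more states include position and attitude, with the attitude recovered nonlinearly. For an axisymmetric, nonspherical body such as a quadrotor, explicit rational observables give dimension of order $1/\delta$. This order is optimal when the Lipschitz constant of the compensation is also bounded by $\delta$.

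## 1 Introduction

The rotation of a rigid body is nonlinear because of the gyroscopic torque. A controller can remove this term, but only by spending a torque as large as the term itself. Koopman operator theory [1] offers an alternative: the nonlinearity is absorbed into observables which evolve linearly. If finitely many observables suffice and the state is a linear function of them, linear prediction is exact, and quadratic costs and linear constraints on the state keep their form.

Analytical observables were derived for the attitude in [2] and for the quadrotor in [3]. Both works compensate the angular velocity dynamics. Martini, Valavanis and Stefanovic [4] removed the compensation by lifting the angular velocity with all its derivatives along the drift. Their model is exact in infinite dimension, and its truncations are accurate for a limited time. This raises the question of how much of the compensation can be removed if the model must be both finite and exact.

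The known obstructions are qualitative. Sah and Keshavan [5] prove that no finite dimensional space of smooth observables containing an attitude entry is invariant under the free drift. Heteroclinic orbits, which a triaxial body has, also exclude linearizing embeddings, as recalled in [6]. However, an arbitrarily weak damping destroys these orbits, and a stable system can be linearized on its basin of attraction [7], although the state is then recovered nonlinearly. Embeddings which contain the state, called super-linearizations, are studied in [6, 8]. In [8] a lower bound on the number of observables is given for a fixed system that already has such an embedding. To the best of my knowledge, no earlier work relates the dimension of an exact model to the size of the feedback that makes it possible.

This paper establishes that relation on a ball of angular momenta, for models in which the angular velocity is recovered linearly. The orders of the least dimension as $\delta\to0$, for fixed inertia, are as follows.

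| Body | Torque at most $\delta$ | Torque and Lipschitz constant at most $\delta$ |
|---|---|---|
| Three distinct moments | $\delta^{-1}\log(1/\delta)$ | $\delta^{-1}\log(1/\delta)$ |
| Exactly two equal moments | between $\delta^{-1/2}$ and $\delta^{-1}$ | $\delta^{-1}$ |

Thus an arbitrarily small compensation makes the derivative chain of [4] close exactly. For a triaxial body, no choice of continuous observables lets this compensation decay faster than $(\log n)/n$.

The rest of the paper is organized as follows. Section 2 fixes the notation and defines exact models. Section 3 constructs them, with two analytic lemmas proved in the Appendix. Section 4 proves the lower bound. Section 5 treats the quadrotor, and Section 6 concludes.

## 2 Notation and Background Information

### 2.1 Notation

Vector norms are Euclidean, $\mathcal B$ is the closed unit ball of $\mathbb R^3$, and $S(a)b=a\times b$. The Lipschitz constant of a map is denoted by $\operatorname{Lip}$. The letters $c$ and $K$ denote positive constants which depend only on the inertia and may change from line to line. Thresholds for "large $T$" and "small $\delta$" also depend only on the inertia. A body is *triaxial* if its principal moments are distinct.

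### 2.2 Position and Attitude Dynamics

With attitude $R$, angular velocity $\nu$, positive definite inertia $J$, angular momentum $\gamma=J\nu$ and position $p$, the equations of motion are

$$
\dot\gamma=f(\gamma)+M,\qquad f(\gamma)=\gamma\times J^{-1}\gamma, \tag{1}
$$

$$
\dot R=RS(\nu),\qquad \ddot p=\tfrac1m RF-g\mathbf e_3 . \tag{2}
$$

Fix an operating region $\|\gamma\|\le\Gamma$. Momentum is measured in units of $\Gamma$, torque in units of $\|J^{-1}\|\Gamma^2$, and time in units of $t_{lim}=1/(\|J^{-1}\|\Gamma)$, the time scale of [4]. In these units the region is $\mathcal B$ and $\|J^{-1}\|=1$.

The flow $\Phi_t$ of $f$ preserves the norm. Since $f$ is homogeneous of degree two,

$$
\Phi_t(r\omega)=r\,\Phi_{rt}(\omega),\qquad r\ge0 . \tag{3}
$$

### 2.3 Exact Koopman Models

An *exact model of dimension $n$* consists of a Lipschitz compensation $\mu:\mathcal B\to\mathbb R^3$, a $C^1$ vector of observables $\Psi:\mathcal B\to\mathbb R^n$, and constant matrices $A,C$, such that

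$$
C\Psi(\gamma)=\gamma,\qquad D\Psi(\gamma)\,\big(f(\gamma)+\mu(\gamma)\big)=A\Psi(\gamma)\qquad\text{on }\mathcal B. \tag{4}
$$

With $M=\mu(\gamma)+u$, the lifted state $x=\Psi(\gamma)$ then satisfies

$$
\dot x=Ax+B(x)u,\qquad B(x)=D\Psi(Cx),\qquad \nu=J^{-1}Cx, \tag{5}
$$

for every input $u$, as long as $\gamma$ stays in $\mathcal B$. This is the quasi linear form of [4]. Full compensation is the case $\mu=-f$, $n=3$. If $\mu$ is not applied, (5) holds with $u=M-\mu(\gamma)$, so the whole modeling error is an input disturbance of size $\|\mu\|$.

Let $n_0(\delta)$ be the least dimension of an exact model with $\sup\|\mu\|\le\delta$. Let $n_1(\delta)$ be the least dimension when $\operatorname{Lip}\mu\le\delta$ is required as well. Clearly $n_0(\delta)\le n_1(\delta)$.

## 3 Compensated Koopman Attitude & Position Dynamics

**Theorem 1.** *For every inertia $J$ and all large $T$, there is an exact model of dimension $3N\le KT\log T$ with*

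$$
A=-\tfrac1T\operatorname{blkdiag}(I_3,2I_3,\dots,NI_3),\qquad C=[\,I_3\ \cdots\ I_3\,],
$$

$$
\mu(\gamma)=-\gamma/T+\tilde\mu(\gamma),\qquad \tilde\mu(0)=0,\qquad \operatorname{Lip}\tilde\mu\le T^{-2}.
$$

*Moreover, $D\Psi$ is Lipschitz and $\mathcal B$ is forward invariant under $f+\mu$.*

The proof occupies Sections 3.1 and 3.2.

### 3.1 Damped Dynamics

It is classical that a damping proportional to $\gamma$ can be removed by a change of time. Put $d(\gamma)=f(\gamma)-\gamma/T$. By (3),

$$
\Phi_{-T}(e^{-t/T}y)=e^{-t/T}\,\Phi_{-Te^{-t/T}}(y),
$$

and differentiation shows that this curve solves $\dot\gamma=d(\gamma)$. Hence

$$
\dot\gamma=d(\gamma),\quad y=\Phi_T(\gamma)\quad\Longrightarrow\quad \dot y=-y/T. \tag{6}
$$

The readout $\gamma=\Phi_{-T}(y)$ is nonlinear. If it were a finite sum of homogeneous functions of $y$, each summand would be a vector of Koopman eigenfunctions. A similar use of polynomials on a linear flow appears in [6].

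The plan is therefore to replace $\Phi_{-T}$ by such a sum $G$ and to absorb the difference into the feedback. This requires $G\circ\Phi_T$ to be close to the identity together with its derivatives, although $D\Phi_T$ can be exponentially large in $T$. The following lemmas supply an approximation whose error is local enough in time to allow this.

**Lemma 1.** *There are $h,\Lambda>0$ such that, for $\|\omega\|\le2$, the map $\Phi_\tau(\omega)$ extends holomorphically in $\tau$ to a neighborhood of the strip $|\operatorname{Im}\tau|\le h$. On this strip, its derivatives in $(\tau,\omega)$ of orders $0,1,2$ are bounded by $Ke^{\Lambda|\operatorname{Re}\tau|}$.*

Set $b=\min(1,h/8)$ and $\Lambda_1=12\Lambda+1$.

**Lemma 2.** *For every $T\ge2$ there is a real, even, integrable function $k$ whose Fourier transform vanishes outside $[-K\log T,K\log T]$, with the following property. If $\varphi$ is holomorphic near the strip $|\operatorname{Im}\zeta|\le b$ and satisfies $|\varphi(\zeta)|\le e^{\Lambda_1\min(|\operatorname{Re}\zeta|,T)}$ there, then*

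$$
\Big|\int_{\mathbb R}k(\zeta)\varphi(\zeta)\,d\zeta-\varphi(0)\Big|\le T^{-3}.
$$

### 3.2 Koopman Based Angular Velocity Dynamics

#### 3.2.1 Derivation of $G$

For a unit vector $\sigma$, define

$$
q_\sigma(\theta)=\int_{\mathbb R}k(\zeta)\,\Phi_{-4T\sin(\theta+\zeta/T)}(\sigma)\,d\zeta .
$$

The averaging multiplies the $l$-th Fourier coefficient in $\theta$ by $\hat k(l/T)$. Thus $q_\sigma$ is a trigonometric polynomial of degree less than some $N\le KT\log T$ independent of $\sigma$. Since $k$ is even, $q_\sigma(\pi-\theta)=q_\sigma(\theta)$. Therefore $q_\sigma$ is an algebraic polynomial in $r=4\sin\theta$:

$$
q_\sigma(\theta)=\sum_{j=1}^N r^{j-1}c_j(\sigma).
$$

The coefficients $c_j$ are smooth on the sphere. Define

$$
G_j(r\sigma)=r^jc_j(\sigma)\quad(r\ge0),\qquad G=\sum_{j=1}^NG_j,\qquad H=G\circ\Phi_T .
$$

Let $\|\omega\|=1$, $0\le r\le2$ and $\theta=\arcsin(r/4)$. By (3) and the group property of the flow, $H(r\omega)=r\big(\omega+E(r,\omega)\big)$, where

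$$
E(r,\omega)=\int_{\mathbb R}k(\zeta)\,\Phi_{\tau(\theta,\zeta)}(\omega)\,d\zeta-\omega,\qquad
\tau(\theta,\zeta)=4T\big(\sin\theta-\sin(\theta+\zeta/T)\big).
$$

For $|\operatorname{Im}\zeta|\le b$ and $i=0,1,2$,

$$
|\operatorname{Im}\tau|\le4T\sinh(b/T)\le h,\qquad
|\partial_\theta^i\tau|\le12\big(1+\min(|\operatorname{Re}\zeta|,T)\big).
$$

By Lemma 1, every derivative of $\Phi_{\tau(\theta,\zeta)}(\omega)$ in $(\theta,\omega)$ of order at most two is holomorphic in $\zeta$ and bounded by $Ke^{\Lambda_1\min(|\operatorname{Re}\zeta|,T)}$. At $\zeta=0$ it equals the corresponding derivative of $\omega$, because $\tau(\theta,0)=0$. Lemma 2, applied to each of these functions, shows that $E$ and its first two derivatives are bounded by $KT^{-3}$.

Write $H=\mathrm{id}+e$. With $\epsilon=KT^{-3}$, the chain rule gives

$$
\|e(\gamma)\|\le\epsilon\|\gamma\|,\qquad \|De(\gamma)\|\le\epsilon,\qquad \|D^2e(\gamma)\|\le\epsilon/\|\gamma\|
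\qquad(0<\|\gamma\|\le2). \tag{7}
$$

In particular $\operatorname{Lip}e\le\epsilon$. For large $T$, the contraction principle gives an inverse $H^{-1}:\frac32\mathcal B\to2\mathcal B$. It has Lipschitz constant at most 2 and is smooth away from the origin.

#### 3.2.2 Derivation of $\mu$

Transport the damped field by $H$:

$$
f_\mu=(DH\,d)\circ H^{-1},\qquad f_\mu(0)=0,\qquad \mu=f_\mu-f,\qquad \tilde\mu=f_\mu-d .
$$

Then

$$
\tilde\mu(H(\gamma))=De(\gamma)\,d(\gamma)+d(\gamma)-d(\gamma+e(\gamma)).
$$

On bounded sets, $d$ has bounded first and second derivatives and $\|d(\gamma)\|\le K\|\gamma\|$. By (7), the right side is continuous, vanishes at the origin, and has derivative bounded by $K\epsilon$ elsewhere. Thus $\operatorname{Lip}\tilde\mu\le K\epsilon\le T^{-2}$ for large $T$. It follows that

$$
\gamma^\top f_\mu(\gamma)\le-(T^{-1}-T^{-2})\|\gamma\|^2,
$$

so $\mathcal B$ is forward invariant.

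#### 3.2.3 Derivation of $\Psi$

Set

$$
\Psi_j=G_j\circ\Phi_T\circ H^{-1},\qquad j=1,\dots,N.
$$

Their sum is $H\circ H^{-1}$, the identity. Along a trajectory of $f_\mu$, the vector $y=\Phi_T(H^{-1}(\gamma))$ satisfies $\dot y=-y/T$ by (6). Since $G_j$ is positively homogeneous of degree $j$, it follows that $\dot\Psi_j=-(j/T)\Psi_j$. This proves (4) away from the origin, where $\Psi$ is smooth.

It remains to check regularity at the origin. The map $G_1(r\sigma)=r(\sigma+E(0,\sigma))$ differs from the identity by a map with Lipschitz constant at most $KT^{-3}$. Hence it is a positively homogeneous bijection of $\mathbb R^3$ and a diffeomorphism away from zero. For $j\ge2$, the map $\tilde G_j=G_j\circ G_1^{-1}$ is homogeneous of degree $j$ and smooth away from zero. Its derivative is therefore locally Lipschitz and vanishes at zero. Moreover,

$$
\Psi_j=\tilde G_j\circ\Psi_1,\qquad \gamma=\Psi_1(\gamma)+\sum_{j\ge2}\tilde G_j(\Psi_1(\gamma)).
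$$

Since $\Psi_1$ is continuous and $\Psi_1(0)=0$, the inverse function theorem shows that $\Psi_1$ has a Lipschitz derivative near zero. The same then holds for every $\Psi_j$. This completes the proof of Theorem 1. ∎

The model can also be written as a derivative chain, as in [4]. The $i$-th derivative of $\nu$ along $f_\mu$ is $\nu_i=J^{-1}\sum_j(-j/T)^i\Psi_j$. If $\prod_{j=1}^N(\lambda+j/T)=\lambda^N+\sum_{i<N}\chi_i\lambda^i$, then

$$
\nu_N=-\sum_{i<N}\chi_i\nu_i
$$

identically. The state matrix of $(\nu_0,\dots,\nu_{N-1})$ thus differs from the truncated matrix of [4] only in its last block row.

### 3.3 Koopman Based Position and Attitude Dynamics

Along the compensated drift, $\nu(t)=J^{-1}\sum_je^{-jt/T}\Psi_j(\gamma(0))$. In the variable $\varrho=e^{-t/T}$, the relative attitude $U=R(0)^\top R(t)$ solves

$$
\frac{dU}{d\varrho}=-T\,U\,S\Big(J^{-1}\sum_j\varrho^{\,j-1}\Psi_j(\gamma(0))\Big),\qquad U|_{\varrho=1}=I_3.
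$$

This equation is regular on $[0,1]$. Its value $Q$ at $\varrho=0$ is therefore a smooth, $SO(3)$ valued function of $\Psi$. The observable $R_\infty=RQ(\Psi)$ is the limiting attitude, so it is constant along the drift. Together with (2), this shows that

$$
x=(\Psi,\ R_\infty,\ p,\ \dot p,\ 1)\in\mathbb R^{3N+16}
$$

has an exactly linear drift. The attitude is recovered as $R=R_\infty Q(\Psi)^\top$. The coefficients of the inputs $(F,u)$ are consequently functions of $x$, and the complete compensated dynamics has the quasi linear form (5).

With this compensation, the attitude cannot be recovered linearly. Otherwise $R(t)$ would be an exponential polynomial, and $R^\top R=I_3$ would extend to all real $t$. Then $R(t)$ would be bounded on $\mathbb R$, hence almost periodic. Since it converges, it would be constant.

## 4 Dimension Boundary Analysis

The lower bound holds for a larger class than (4). It only asks that the curves predicted by the lifted model be motions of the body under some small torque.

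**Theorem 2.** *Let the body be triaxial and $\delta>0$ small. Let $A\in\mathbb R^{n\times n}$ and $C\in\mathbb R^{3\times n}$, and let $\Psi:\mathcal B\to\mathbb R^n$ be continuous with $C\Psi(\gamma)=\gamma$. Suppose that, for every interior point $\gamma_0$ of $\mathcal B$, the curve $\gamma(t)=Ce^{At}\Psi(\gamma_0)$, $t\ge0$, satisfies*

$$
\|\dot\gamma-f(\gamma)\|\le\delta
$$

*until it first reaches the boundary of $\mathcal B$. Then $n\ge c\,\delta^{-1}\log(1/\delta)$.*

The compensation may therefore depend on time or on the lifted state. Models of the complete dynamics with continuous observables and a linear readout of $\nu$ are covered too, by fixing the initial attitude, position and velocity.

The proof first shows that the model must contain a motion which waits a long time near the intermediate axis and then flips. It then shows that this single motion needs many states.

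### 4.1 Existence of a Delayed Flip

In principal axes, let $J^{-1}=\operatorname{diag}(a_1,a_2,a_3)$ with $a_1>a_2>a_3$. Put $\alpha=\sqrt{a_1-a_2}$ and $\beta=\sqrt{a_2-a_3}$. The invertible linear change of variables

$$
\xi=\tfrac12\sqrt{\alpha^2+\beta^2}\,(\alpha\gamma_1-\beta\gamma_3),\qquad
\eta=\tfrac12\sqrt{\alpha^2+\beta^2}\,(\alpha\gamma_1+\beta\gamma_3),\qquad
z=\alpha\beta\gamma_2
$$

turns the free dynamics of $Y=(\xi,\eta,z)$ into

$$
\dot\xi=z\xi,\qquad \dot\eta=-z\eta,\qquad \dot z=\eta^2-\xi^2. \tag{8}
$$

These equations conserve $\|Y\|$. They are unchanged if $Y$ is divided, and time multiplied, by the same constant. Choose that constant so that $\{\|Y\|\le2\}$ lies in the interior of $\mathcal B$. The predicted curves then satisfy (8) up to an error of norm at most $\varepsilon=K\delta$. Set

$$
T=\frac1{20\varepsilon},\qquad L=\frac1{20}\log T .
$$

**Lemma 3.** *There are a predicted curve and numbers $\lambda\in[\frac12,2]$, $t_*\in[T,T+5]$ such that $|\xi|\le2$ on $[0,2T]$ and*

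$$
\|\xi-\xi_*\|_{L^2(0,\,t_*+3L)}\le e^{-L},\qquad \xi_*(t)=\lambda\operatorname{sech}\big(\lambda(t-t_*)\big). \tag{9}
$$

*Proof.* The argument is a shooting argument of Ważewski type. Consider the predicted curves with $Y(0)=(s,0,1)$, $|s|\le\frac14$. They depend continuously on $s$. Since $\|Y\|$ changes at rate at most $\varepsilon$, they satisfy $0.9\le\|Y\|\le1.2$ on $[0,2T]$.

Let $t_s$ be the first time at which $|\xi|=\frac14$, with $t_s=\infty$ if there is none. On $[0,\min(t_s,2T)]$,

$$
z\ge\tfrac12,\qquad |\eta|\le2\varepsilon. \tag{10}
$$

Indeed, as long as $z\ge\frac12$, the equation for $\eta$ gives $|\eta|\le2\varepsilon$. Then $z^2\ge0.81-\frac1{16}-4\varepsilon^2>\frac14$, so $z$ cannot reach $\frac12$.

If $t_s\le T$, then $|\xi|$ has derivative at least $\frac18-\varepsilon>0$ at $t_s$. Near such an $s$, the exit time is continuous and the sign of $\xi(t_s)$ is constant. The set

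$$
\{s:\ t_s\le T,\ \xi(t_s)=\tfrac14\}
$$

is therefore closed in $[-\frac14,\frac14]$, and each of its points with $t_s<T$ is interior. It contains $\frac14$ but not $-\frac14$, so it is not open. Hence it contains a point with $t_s=T$. Fix the corresponding curve.

Integrating the equation for $\xi$ backward from $T$ and using (10) gives

$$
|\xi(t)|\le\tfrac14e^{-(T-t)/2}+2\varepsilon,\qquad 0\le t\le T. \tag{11}
$$

The exact solution of (8) through $(\frac14,0,z(T))$ at time $T$ is

$$
\big(\xi_*(t),\ 0,\ -\lambda\tanh(\lambda(t-t_*))\big),
$$

where $\frac12\le\lambda\le1.2$, $t_*\ge T$ and $\cosh(\lambda(t_*-T))=4\lambda$. In particular $t_*\le T+5$. The field (8) has Lipschitz constant at most 3 on $\{\|Y\|\le1.2\}$, so Gronwall's inequality gives

$$
|\xi(t)-\xi_*(t)|\le3\varepsilon e^{3|t-T|},\qquad 0\le t\le2T.
$$

On $|t-t_*|\le3L$, this bounds the $L^2$ error by $K\sqrt L\,e^{-11L}$. On $[0,t_*-3L]$, inequality (11) and the decay of $\xi_*$ bound it by $K(e^{-3L/2}+T^{-1/2})$. The sum is at most $e^{-L}$ for small $\delta$. ∎

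### 4.2 Number of States of a Delayed Flip

For the function $\xi$ of Lemma 3, define the Hankel operator on $L^2(0,T)$

$$
(\mathcal H\varphi)(t)=\int_0^T\xi(t+s)\varphi(s)\,ds .
$$

Since $\xi$ is an output of an $n$-dimensional linear autonomous system, $\mathcal H$ has rank at most $n$. Also $\|\mathcal H\|\le2T$.

Put $t_j=3jL$, $\ell=\lfloor T/(3L)\rfloor$ and $q=\lfloor L^2/(12\pi^2)\rfloor$.

**Lemma 4.** *For each $j=1,\dots,\ell$ there is a $q$-dimensional subspace $\mathcal E_j\subset L^2(0,T)$ whose unit vectors $\varphi$ satisfy*

$$
\|\mathcal H\varphi\|_{L^2(0,t_{j-1})}\le e^{-L/3},\qquad \|\mathcal H\varphi\|_{L^2(0,t_j)}\ge e^{-L/6}. \tag{12}
$$

*Proof.* The interval $I_j=[t_*-t_{j-1}-2L,\ t_*-t_{j-1}-L]$ lies in $[0,T]$. Let $\mathcal E_j$ be spanned by the first $q$ sine modes which vanish at the endpoints of $I_j$, extended by zero. A unit vector $\varphi\in\mathcal E_j$ satisfies

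$$
\|\varphi\|_{L^1}\le\sqrt L,\qquad \|\varphi'\|_{L^2}\le\pi q/L.
$$

For $t\in\mathbb R$, define $\psi(t)=\int\xi_*(t+s)\varphi(s)\,ds$. If $0\le t\le t_j$ and $s\in I_j$, then $0\le t+s\le t_*+2L$. By (9) and Minkowski's inequality,

$$
\|\mathcal H\varphi-\psi\|_{L^2(0,t_j)}\le\sqrt L\,e^{-L}. \tag{13}
$$

For $s\in I_j$, the pulse $t\mapsto\xi_*(t+s)$ is centered in the middle third of $[t_{j-1},t_j]$. Since $\frac12\le\lambda\le2$,

$$
\|\psi\|_{L^2(\mathbb R\setminus[t_{j-1},t_j])}\le3\sqrt L\,e^{-L/2}. \tag{14}
$$

For small $\delta$, the right sides of (13) and (14) add up to at most $e^{-L/3}$. This proves the first inequality in (12).

The Fourier transform of $\xi_*$ at frequency $\varpi$ has modulus $\pi\operatorname{sech}(\pi\varpi/(2\lambda))\ge\pi e^{-\pi|\varpi|}$. By the bound on $\varphi'$, at least three quarters of the energy of $\varphi$ lies in $|\varpi|\le2\pi q/L$. Plancherel's theorem gives

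$$
\|\psi\|_{L^2(\mathbb R)}\ge\frac{\pi\sqrt3}{2}\,e^{-2\pi^2q/L}\ge2e^{-L/6}.
$$

Subtracting the errors (13) and (14) proves the second inequality. ∎

After the flip, only boundedness of $\xi$ is known, so the images of the spaces $\mathcal E_j$ need not be nearly orthogonal. They are counted instead with a determinant potential, a device familiar from linear regression and bandit analysis [9].

*Proof of Theorem 2.* Let $\mathcal E=\mathcal E_1+\dots+\mathcal E_\ell$. Let $\mathcal H_j:\mathcal E\to L^2(0,t_j)$ be $\mathcal H$ followed by restriction, and set

$$
D_j=I+e^{2L/3}\mathcal H_j^*\mathcal H_j .
$$

Then $D_0=I$ and $D_j\succeq D_{j-1}$, so every eigenvalue of $D_{j-1}^{-1}D_j$ is at least one. For unit $\varphi\in\mathcal E_j$, (12) gives

$$
\langle\varphi,D_{j-1}\varphi\rangle\le2,\qquad \langle\varphi,D_j\varphi\rangle\ge e^{L/3}.
$$

By the min-max principle, at least $q$ of these eigenvalues are at least $\frac12e^{L/3}\ge e^{L/4}$. Multiplying over $j$ yields

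$$
\det D_\ell\ge e^{\ell qL/4}.
$$

On the other hand, $\mathcal H_\ell$ has rank at most $n$ and norm at most $2T=2e^{20L}$. Hence

$$
\det D_\ell\le\big(1+4e^{40L+2L/3}\big)^n\le e^{41Ln}.
$$

Therefore $n\ge\ell q/164\ge cTL\ge c\,\delta^{-1}\log(1/\delta)$. ∎

### 4.3 Least Compensation for a Given Dimension

Every exact model with $\sup\|\mu\|\le\delta$ satisfies the hypothesis of Theorem 2. The model of Theorem 1 with $T=2/\delta$ has $\sup\|\mu\|\le\operatorname{Lip}\mu\le\delta$. Together they give the main result.

**Corollary.** *For a triaxial body and small $\delta$,*

$$
c\,\delta^{-1}\log(1/\delta)\le n_0(\delta)\le n_1(\delta)\le K\,\delta^{-1}\log(1/\delta).
$$

*In physical units and for large $n$, the infimum of $\sup\|\mu\|$ over exact models of dimension at most $n$ on $\{\|J\nu\|\le\Gamma\}$ lies between two positive constant multiples of*

$$
\|J^{-1}\|\,\Gamma^2\,\frac{\log n}{n}.
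$$

## 5 Quadrotor Case Study

The quadrotor of [4] has inertia $J_Q=\operatorname{diag}(0.0131,0.0131,0.0234)$. More generally, let $J^{-1}=\operatorname{diag}(a_1,a_1,a_3)$ with $\kappa=a_1-a_3\ne0$. For $J_Q$ in normalized units, $\kappa\approx0.44$. With $w=\gamma_1+i\gamma_2$ and $s=\gamma_3$, the compensated drift is

$$
\dot w=i\kappa sw+\mu_w(w,s),\qquad \dot s=\mu_s(w,s). \tag{15}
$$

Such a body has no intermediate axis, and the logarithm disappears.

**Theorem 3.** *For an axisymmetric, nonspherical body and small $\delta$,*

$$
c/\delta\le n_1(\delta)\le K/\delta,\qquad n_0(\delta)\ge c/\sqrt\delta .
$$

### 5.1 Explicit Observables

Let $N=\lceil3|\kappa|T\rceil$ and

$$
P(s)=\sum_{j=0}^N\frac{(-i\kappa Ts)^j}{j!},\qquad \rho(s)=\frac{(-i\kappa Ts)^N}{N!\,P(s)}.
$$

On $[-1,1]$, Taylor's theorem gives $|P(s)-e^{-i\kappa Ts}|\le(e/3)^{N+1}$. Thus $|P|\ge\frac12$ there for large $T$. Also $P'/P=-i\kappa T(1-\rho)$, and hence $|\rho|+|\rho'|\le KN(e/3)^N$. Choose

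$$
\mu_w=-w/T-i\kappa s\rho(s)w,\qquad \mu_s=-s/T.
$$

Then (15) becomes

$$
\dot w=-\frac wT\Big(1+\frac{sP'(s)}{P(s)}\Big),\qquad \dot s=-\frac sT.
$$

The rational observables $\psi_j=s^jw/P(s)$, $j=0,\dots,N$, satisfy

$$
\dot\psi_j=-\frac{j+1}{T}\,\psi_j,\qquad w=\sum_{j=0}^N\frac{(-i\kappa T)^j}{j!}\,\psi_j .
$$

Their real and imaginary parts, together with $s$, form an exact model of dimension $2N+3$. Taking $T=2/\delta$ proves $n_1(\delta)\le K/\delta$. The construction of Section 3.3 applies to this model too, and gives the complete compensated quadrotor dynamics in dimension $2N+19$.

### 5.2 Lower Bounds

After a change of time scale and possibly complex conjugation, take $\kappa=1$. This changes $\delta$ by a constant factor. In an exact model of dimension $n$, all the functions $w(t)$ belong to one complex vector space $V$ of dimension at most $n$.

Suppose that $u_1,\dots,u_q$ are unit vectors of $L^2([0,T],dt/T)$, each within distance $\frac14$ of $V$. Let $\Pi$ be the orthogonal projector onto $V$. The Cauchy–Schwarz inequality for the trace gives

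$$
\tfrac{15}{16}\,q\le\operatorname{tr}\Big(\Pi\sum_ju_ju_j^*\Big)\le\sqrt n\,\Big(\sum_{j,l}|\langle u_j,u_l\rangle|^2\Big)^{1/2}. \tag{16}
$$

*Bound on $n_1$.* Let $\epsilon=1/100$ and $T=\epsilon/\delta$. For $j=1,\dots,q=\lfloor\epsilon T/4\rfloor$, take the trajectory with

$$
w_j(0)=1/T,\qquad s_j(0)=\tfrac12+j/(\epsilon T).
$$

On $[0,T]$ it stays in $\mathcal B$, with $s_j\ge\frac13$. Put $\phi_j(t)=\int_0^ts_j$ and $u_j=e^{i\phi_j}$. Then

$$
e^{-i\phi_j}w_j-\frac1T=\int_0^te^{-i\phi_j}\mu_w(0,s_j)\,dt'+\int_0^te^{-i\phi_j}\big(\mu_w(w_j,s_j)-\mu_w(0,s_j)\big)\,dt'.
$$

The function $\mu_w(0,s_j)/s_j$ is bounded by $3\delta$ and has Lipschitz constant at most $12\delta^2$ in time. Integration by parts therefore bounds the first integral by $6\delta+12\delta^2T\le7\delta$. The second integral is at most $\epsilon\sup|w_j|$. It follows that

$$
T|w_j|\le2,\qquad |Tw_j-u_j|\le9\epsilon<\tfrac14 .
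$$

For $j\ne l$, put $\Delta=s_j-s_l$ and $\Delta_0=|\Delta(0)|=|j-l|/(\epsilon T)$. The Lipschitz bound on $\mu$ gives

$$
|\dot\Delta|\le\delta(|\Delta|+4/T)\le\delta(|\Delta|+\Delta_0).
$$

By Gronwall's inequality, $|\Delta|\ge\Delta_0/2$ and $|\dot\Delta|\le3\delta\Delta_0$ on $[0,T]$. A second integration by parts yields

$$
|\langle u_j,u_l\rangle|\le\frac{4+12\epsilon}{T\Delta_0}\le\frac{5\epsilon}{|j-l|}.
$$

The double sum in (16) is thus at most $2q$, and $n\ge q/3\ge c/\delta$.

*Bound on $n_0$.* Take $T=\frac12\delta^{-1/2}$, $w_j(0)=\frac12$ and $s_j(0)=2\pi j/T$, for $j=1,\dots,q=\lfloor T/(4\pi)\rfloor$. The functions $u_j=e^{2\pi ijt/T}$ are orthonormal. The trajectories stay in $\mathcal B$ on $[0,T]$, and the bound $\|\mu\|\le\delta$ alone gives

$$
|2w_j-u_j|\le\tfrac12\delta T^2+2\delta T\le\tfrac14 .
$$

By (16), $n\ge q/2\ge c/\sqrt\delta$. This completes the proof of Theorem 3. ∎

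## 6 Conclusions

On a bounded ball of angular momenta, an arbitrarily small static compensation gives the rigid body an exact finite Koopman model with a linear readout of the angular velocity. For a triaxial body, the least compensation for $n$ states has order $(\log n)/n$, and neither other continuous observables nor a dynamic compensator can improve this order. For an axisymmetric, nonspherical body the order is $1/n$ when both the torque and its Lipschitz constant are measured.

The results are asymptotic. The constants have not been optimized, and no claim is made about the numerical conditioning of the observables. For the axisymmetric body under a torque bound alone, the gap between dimensions $\delta^{-1/2}$ and $\delta^{-1}$ remains open.

## Appendix

### A.1 Proof of Lemma 1

By the existence theorem for holomorphic differential equations, there is $h>0$ such that $\Phi_z(y)$ is holomorphic and bounded for $|z|<2h$ and $y\in\mathbb C^3$, $\|y\|<3$. Cauchy's estimates bound its first two derivatives for $|z|\le h$ and $\|y\|\le2$.

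For real $t$, the flow preserves the ball $2\mathcal B$, on which $Df$ and $D^2f$ are bounded. Gronwall's inequality for the first and second variational equations gives $\|D\Phi_t\|+\|D^2\Phi_t\|\le Ke^{\Lambda|t|}$ on this ball.

The formula $\Phi_{t+z}=\Phi_z\circ\Phi_t$ defines the extension, and the definitions for different $t$ agree by the identity theorem. The chain rule, with $t=\operatorname{Re}\tau$, gives the bounds. ∎

### A.2 Proof of Lemma 2

The kernel uses a product of sinc functions, following Ingham [10]. The related theory of fast decreasing polynomials is developed in [11]. Let $q=\lceil T\rceil$, $a=e^{\Lambda_1+1}$, and

$$
W(\zeta)=\prod_{j=1}^q\frac{\sin(a\zeta/j)}{a\zeta/j},\qquad k(\zeta)=W(\zeta)\,\frac{\sin\Omega\zeta}{\pi\zeta},
$$

with $\Omega>0$ to be chosen. The function $k$ is real, even and integrable on $\mathbb R$. Its Fourier transform is a multiple of a convolution of indicator functions of intervals, and vanishes at frequencies of modulus larger than $\Omega+a(1+\log q)$.

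Write $t=|\operatorname{Re}\zeta|$ and use $|\sin z/z|\le e^{|\operatorname{Im}z|}\min(1,1/|z|)$. In the strip, the exponential factors multiply to at most $(eq)^{ab}$. Each index $j\le\min(t,q)$ contributes a further factor $j/(at)\le1/a$. Hence

$$
|W(\zeta)|\le(eq)^{ab}\,a^{1-\min(t,q)}\min(1,q^2/t^2),
$$

$$
|W(\zeta)\varphi(\zeta)|\le a(eq)^{ab}\,e^{-\min(t,q)}\min(1,q^2/t^2).
$$

The integral of $|W\varphi|$ along any horizontal line in the strip is thus at most $4a(eq)^{ab}$, and horizontal contours may be shifted.

Shift the integral of $k\varphi$ to $\operatorname{Im}\zeta=-b$ and split the sine into two exponentials. Then move the term containing $e^{i\Omega\zeta}$ to $\operatorname{Im}\zeta=b$. The pole at zero contributes $W(0)\varphi(0)=\varphi(0)$, so

$$
\int_{\mathbb R}k\varphi\,d\zeta-\varphi(0)=\frac1{2\pi i}\left(\int_{\operatorname{Im}\zeta=b}\frac{e^{i\Omega\zeta}W\varphi}{\zeta}\,d\zeta-\int_{\operatorname{Im}\zeta=-b}\frac{e^{-i\Omega\zeta}W\varphi}{\zeta}\,d\zeta\right).
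$$

The right side has modulus at most $\frac{4a}{\pi b}(eq)^{ab}e^{-\Omega b}$. This is at most $T^{-3}$ when $\Omega=K\log T$ with $K$ large enough. ∎
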